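\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}
\title{Exact Recovery in Weighted Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esmaeili and Nosratinia stated a threshold for exactly recovering $K$
communities from Gaussian or exponential edge weights. This paper gives a
short, self-contained proof of the threshold for both families at once, with
edge distributions that may depend arbitrarily on the number of nodes.
Sufficiency follows from a triangle inequality and a union bound. Necessity
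follows from the Jensen and Cauchy--Schwarz inequalities. The original
sufficient conditions are proved in full. The original necessary conditions
are false on the boundary, and also for some Gaussian models with unequal
variances. We give counterexamples and prove the corrected statement, with a
strong converse.
\end{abstract}

\section{Introduction}

For the stochastic block model with binary edges, the threshold of exact
recovery was found in~\cite{ABH,MNS} for two symmetric communities and
in~\cite{AS} for the general model. The general result is proved in two
stages: most labels are estimated first, and every node is then retested.

Much of the work on weighted edges concerns homogeneous models, which have one
distribution inside communities and one between them. For these, Jog and
Loh~\cite{JL} analyze maximum likelihood by a Bhattacharyya union bound; see
also~\cite{CSG,ADL}. Two symmetric Gaussian communities are treated
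in~\cite{PK}, with a second moment converse, and in~\cite{Esp}, with
finite-sample bounds.

Esmaeili and Nosratinia~\cite{EN} consider an arbitrary matrix of Gaussian or
exponential distributions. Their argument estimates the error in testing one
node when all other labels are given. It does not supply the passage from this
test to recovery of the whole labeling. The closest result that addresses this
passage is due to Dreveton, Fernandes and Figueiredo~\cite[Thm.~1]{DFF}. It
covers general distributions, including sparse ones, with independent labels.
It assumes that a normalized divergence converges to a strictly concave
function, and its converse rests on general large deviation theorems.

This paper shortens the proof in three places. First, near the threshold the
best Chernoff parameter is asymptotically $1/2$, so the divergence can be
replaced by a squared Hellinger distance. Second, the triangle inequality for
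this distance bounds all wrong labelings at once, whatever the community sizes
or the symmetries of the model. No preliminary estimate or refinement is
needed. Third, the converse adds up the likelihood ratios of the nodes instead
of searching for a misclassified node. It therefore needs no large deviation
theorem, second moment calculation, or approximate independence.

Several ingredients are borrowed. The union bound is that of~\cite{JL}, and
exchanging two nodes is the device of~\cite{ABH}. Lemma~\ref{lem:local} is the
classical local expansion of a smooth family~\cite{vdV}.
Lemma~\ref{lem:distance} is in the spirit of $k$-means arguments for spectral
clustering~\cite{LR}. Lower bounds by tilting go back to~\cite{SGB}, and
Lemma~\ref{lem:finner} is a case of Finner's inequality~\cite{Finner}.
Everything that is used is proved below.

\section{System Model \& Main Results}

Notation: $[K]=\{1,\dots,K\}$, logarithms are natural, and a distribution is
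identified with its density. For $t\in[0,1]$ let
\begin{align*}
d_t(P,Q)&\triangleq-\log\int P^{1-t}Q^t,\\
h^2(P,Q)&\triangleq\frac12\int(\sqrt P-\sqrt Q)^2=1-e^{-d_{1/2}(P,Q)}.
\end{align*}
The Hellinger distance $h$ is a metric, and $h^2\le d_{1/2}$.

Fix $K\ge2$ and $\rho>0$. There are $n$ nodes, and community $k$ has
$p_k\ge\rho n$ of them.\footnote{The sizes $\lfloor\rho_kn\rfloor$
of~\cite{EN} are covered. They sum to $n-O(1)$, and renaming this sum $n$
changes $\log n$ by $o(1)$.} Let $\X\subset[K]^n$ be the set of labelings with
these sizes. The true labeling $x$ is uniform on $\X$. Given $x$, the weights
$A_{uv}=A_{vu}$, $u<v$, are independent with distributions $Q_{x_ux_v}$, and
their joint density is denoted by $P_x$. The distributions $Q_{ij}=Q_{ji}$ are
known and may depend on $n$ in any way. Either all are Gaussian,
$Q_{ij}=\N(\bar\mu_{ij},\bar\sigma_{ij}^2)$ with $\bar\sigma_{ij}>0$, or all
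are exponential, $Q_{ij}=\Exp(\lambda_{ij})$.

Write $y\sim x$ if $y$ and $x$ define the same partition. Exact recovery is
possible if some estimator $\hat x(A)$ satisfies $\Prob(\hat x\sim x)\to1$.
The threshold is expressed through
\[
D_{ij}\triangleq\max_{t\in[0,1]}\sum_{k=1}^Kp_k\,d_t(Q_{ik},Q_{jk}),
\qquad D\triangleq\min_{i\ne j}D_{ij}.
\]

\begin{Theorem}\label{thm:suff}
If $D-\log n\to+\infty$, then maximum likelihood over $\X$ achieves exact
recovery.
\end{Theorem}

\begin{Theorem}\label{thm:nec}
If $D\le\log n-3\sqrt{\log n}$ for infinitely many $n$, then along these $n$
every estimator has $\Prob(\hat x\sim x)\to0$.
\end{Theorem}

In particular, exact recovery is possible if $\liminf D/\log n>1$ and
impossible if $\liminf D/\log n<1$.

To compare with~\cite{EN}, let $D'_{ij}$ denote the semi-metric used there for
the pair $i,j$, called $\mathrm D_e$ or $\mathrm D_g$ according to the family.
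For exponential weights, integration gives
\begin{equation}\label{eq:exp}
D_{ij}=D'_{ij}=\max_t\sum_kp_k\log
\frac{(1-t)\lambda_{ik}+t\lambda_{jk}}{\lambda_{ik}^{1-t}\lambda_{jk}^t}.
\end{equation}
For Gaussian weights, $d_t(Q_{ik},Q_{jk})=\alpha_k(t)+\beta_k(t)$, where
\begin{align*}
\alpha_k(t)&=\frac{t(1-t)(\bar\mu_{ik}-\bar\mu_{jk})^2}
{2[t\bar\sigma_{ik}^2+(1-t)\bar\sigma_{jk}^2]},\\
\beta_k(t)&=\frac12\log\frac{t\bar\sigma_{ik}^2+(1-t)\bar\sigma_{jk}^2}
{\bar\sigma_{ik}^{2t}\,\bar\sigma_{jk}^{2(1-t)}}.
\end{align*}
Combining the two fractions in the definition of $\mathrm D_g$ and replacing
$t$ by $1-t$, we get
\begin{equation}\label{eq:gauss}
\begin{aligned}
D'_{ij}&=\max_t\sum_k\,[p_k\alpha_k(t)+\beta_k(t)],\\
D_{ij}&=\max_t\sum_k\,[p_k\alpha_k(t)+p_k\beta_k(t)].
\end{aligned}
\end{equation}
The factor $p_k$ is absent from $D'_{ij}$ because~\cite{EN} retains only the
sum of the weights from a node to each community. These sums are not
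sufficient statistics when the variances differ.

\begin{Corollary}[Theorems 1 and 2 of~\cite{EN}, corrected]\label{cor:EN}
Suppose that $D'_{ij}/\log n\to\kappa_{ij}\in[0,\infty]$ for all $i\ne j$.
\begin{itemize}
\item If every $\kappa_{ij}>1$, exact recovery is possible. This includes the
regime $D'_{ij}=\omega(\log n)$.
\item If some $\kappa_{ij}<1$, exact recovery is impossible with exponential
weights. It is impossible with Gaussian weights provided that, for this pair,
\begin{equation}\label{eq:var}
\bar\sigma_{ik}/\bar\sigma_{jk}=1+o\big(\sqrt{(\log n)/n}\big)
\quad\text{for all }k.
\end{equation}
This includes the case of a common variance and the case $D'_{ij}=0$.
\end{itemize}
\end{Corollary}

In~\cite{EN}, impossibility is asserted without~\eqref{eq:var}, and also when
$\min\kappa_{ij}=1$. Both assertions are false, as the next remarks show. In
each example $K=2$ and $p_1=p_2=n/2$, so that symmetry and concavity place the
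maxima at $t=1/2$.

\begin{Remark}
Take $\N(0,1)$ inside communities and $\N(0,e^{2b})$ between them. Then
$D'_{12}=\log\cosh b$ and $D=\frac n2\log\cosh b$. For $b=1$, and also for
$b=3\sqrt{(\log n)/n}$, we have $\kappa_{12}=0$, yet Theorem~\ref{thm:suff}
gives exact recovery. Thus $o$ cannot even be replaced by $O$
in~\eqref{eq:var}. For general variances the threshold is given by $D$.
\end{Remark}

\begin{Remark}
With $\N(0,1)$ inside and $\N(b,1)$ between, $D=D'_{12}=nb^2/8$. With
$\Exp(1)$ inside and $\Exp(e^b)$ between, $D=D'_{12}=n\log\cosh(b/2)$. In
either family choose $b$ so that $D=\log n\pm3\sqrt{\log n}$. Then
$\kappa_{12}=1$, and recovery is possible with the plus sign and impossible
with the minus sign. Hence the value $\kappa_{12}=1$ does not decide the
question. We do not locate the transition within the lower-order window
between Theorems~\ref{thm:suff} and~\ref{thm:nec}.
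\end{Remark}

\section{Proofs}

The form of the distributions enters the two theorems only through the
following lemma.

\begin{Lemma}\label{lem:local}
Let $P,Q$ be both Gaussian or both exponential. As $h=h(P,Q)\to0$,
\begin{align}
d_t(P,Q)&=4t(1-t)h^2+O(h^3),\quad 0\le t\le1,\label{eq:local}\\
\E_P|\log(Q/P)|^6&=O(h^6),\label{eq:moment}
\end{align}
with absolute implied constants.
\end{Lemma}
\begin{proof}
These quantities are invariant under affine changes of variable. We may
therefore take $P=\N(0,1)$ and $Q=\N(a,s^2)$, or $P=\Exp(1)$ and
$Q=\Exp(\lambda)$. Then $Q/P=e^{\langle\xi,T\rangle-\psi(\xi)}$, where
$\psi(\xi)=\log\E_Pe^{\langle\xi,T\rangle}$ and, respectively,
\begin{align*}
T(z)&=\Big(z,\frac{z^2-1}{\sqrt2}\Big),&
\xi&=\Big(\frac a{s^2},\frac{1-s^{-2}}{\sqrt2}\Big),\\
T(z)&=z-1,&\xi&=1-\lambda.
\end{align*}
In the two cases $1-h^2$ equals
\[
\sqrt{\frac{2s}{1+s^2}}\;e^{-a^2/(4+4s^2)}
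\qquad\text{and}\qquad\frac{2\sqrt\lambda}{1+\lambda},
\]
so $h\to0$ forces $\xi\to0$. Under $P$, the statistic $T$ has mean zero,
identity covariance, and a finite moment generating function near the origin.
Hence $\psi(\xi)=\frac12|\xi|^2+O(|\xi|^3)$ and
\[
d_t(P,Q)=t\psi(\xi)-\psi(t\xi)=\tfrac12t(1-t)|\xi|^2+O(|\xi|^3).
\]
Taking $t=1/2$ gives $h^2=|\xi|^2/8+O(|\xi|^3)$, and \eqref{eq:local} follows.
Finally, $|\log(Q/P)|=O(h)(1+|T|)$ gives~\eqref{eq:moment}.
\end{proof}

Define
\[
H_{ij}\triangleq\sum_kp_k\,h^2(Q_{ik},Q_{jk}),\qquad
H\triangleq\min_{i\ne j}H_{ij},
\]
and note that $H_{ij}\le D_{ij}$. If $H_{ij}\le2\log n$, then
$h^2(Q_{ik},Q_{jk})=O((\log n)/n)$ for every $k$. Since
$n((\log n)/n)^{3/2}\to0$, summing~\eqref{eq:local} gives
\begin{equation}\label{eq:parabola}
\sum_kp_k\,d_t(Q_{ik},Q_{jk})=4t(1-t)H_{ij}+o(1)
\end{equation}
for such a pair, uniformly in $t\in[0,1]$. In particular
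$D_{ij}=H_{ij}+o(1)$.

\subsection{Proof of Theorem~\ref{thm:suff}}

Each pair has either $H_{ij}>2\log n$ or $H_{ij}\ge D-o(1)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma\triangleq H-\log n\to+\infty.
\end{equation}
Fix the true labeling $x$. For $y\in\X$, put
$h_{uv}=h(Q_{x_ux_v},Q_{y_uy_v})$ and
\[
\Delta(y)\triangleq\sum_{u<v}h_{uv}^2,\qquad
m(y)\triangleq\min_\pi|\{u:y_u\ne\pi(x_u)\}|,
\]
where $\pi$ ranges over \emph{all} maps $[K]\to[K]$. If $m(y)=0$, the
minimizing $\pi$ is onto, hence a permutation, and so $y\sim x$. Markov's
inequality applied to $\sqrt{P_y/P_x}$ gives
\begin{equation}\label{eq:bhat}
\Prob\big(P_y(A)\ge P_x(A)\big)\le\prod_{u<v}(1-h_{uv}^2)\le e^{-\Delta(y)}.
\end{equation}
It is thus enough to show that $\sum_{y:\,m(y)\ge1}e^{-\Delta(y)}\to0$.

\begin{Lemma}\label{lem:distance}
For every integer $s$ with $1\le s\le m(y)$,
\[
\Delta(y)\ge sH\Big(1-\sqrt{\frac{8s}{\rho n}}\Big).
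\]
\end{Lemma}
\begin{proof}
Write $\Delta=\Delta(y)$ and $\delta=\sqrt{2s/(\rho n)}$. We may assume
$\delta<1/2$. The sums $\sum_{v\ne u}h_{uv}^2$ add up to $2\Delta$ over all
nodes $u$. So in each true community we can choose a reference node $a$ with
\begin{equation}\label{eq:ref}
\sum_{v\ne a}h_{av}^2\le\frac{2\Delta}{\rho n}.
\end{equation}
Let $a(u)$ be the reference node in the true community of $u$. Since
$y_{a(u)}$ is a function of $x_u$, the definition of $m(y)$ provides a set $S$
of $s$ nodes $u$ with $y_u\ne y_{a(u)}$.

Consider all pairs $(u,v)$ with $u\in S$ and $v\notin S\cup\{a(u)\}$. Because
$x_u=x_{a(u)}$, the triangle inequality through $Q_{x_ux_v}$ gives
\begin{equation}\label{eq:triangle}
h(Q_{y_uy_v},Q_{y_{a(u)}y_v})\le h_{uv}+h_{a(u)v}.
\end{equation}
For each $u$ and $k$, at least $p_k-s-1\ge(1-\delta^2)p_k$ of these nodes $v$
have $y_v=k$. Hence the squares of the left side sum to at least
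$s(1-\delta^2)H$. The pairs are distinct edges, so the terms $h_{uv}^2$ sum to
at most $\Delta$. By~\eqref{eq:ref}, the terms $h_{a(u)v}^2$ sum to at most
$\delta^2\Delta$. Taking Euclidean norms in~\eqref{eq:triangle},
\[
\sqrt{s(1-\delta^2)H}\le(1+\delta)\sqrt\Delta.
\]
Thus $\Delta\ge sH(1-\delta)/(1+\delta)\ge sH(1-2\delta)$.
\end{proof}

Let $s_0=\lfloor\rho n/32\rfloor$, and let $n$ be so large that $s_0\ge1$ and
$\gamma\ge0$. If $m(y)>s_0$, Lemma~\ref{lem:distance} with $s=s_0$ gives
$\Delta(y)\ge\frac12s_0\log n$. If $m=m(y)$ lies in $[1,s_0]$, we take $s=m$
and use $H\ge\log(n/m)+\gamma$ to get
\begin{align*}
\frac{\Delta(y)}m
&\ge\Big(1-\sqrt{\frac{8m}{\rho n}}\Big)\Big(\log\frac nm+\gamma\Big)\\
&\ge\log\frac nm-\sqrt{\frac8\rho}+\frac\gamma2,
\end{align*}
because $\sqrt z\log(1/z)\le1$ on $(0,1]$. A labeling with $m(y)=m$ is
determined by $\pi$, the $m$ exceptional nodes, and their labels. There are
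thus at most $K^K\binom nmK^m\le K^K(eKn/m)^m$ of them. Altogether, the
probability of error is at most
\[
K^nn^{-s_0/2}+K^K\sum_{m\ge1}\Big(Ke^{1+\sqrt{8/\rho}-\gamma/2}\Big)^m,
\]
which tends to zero by~\eqref{eq:gamma}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nec}}

We show that the posterior probability of the true labeling tends to zero.
Restrict to the given values of $n$, and choose $i\ne j$ with $D_{ij}=D$. Then
$H_{ij}\le\log n-3\sqrt{\log n}$. Condition on $x$; none of the estimates
below depends on its value. Let $C_k=\{u:x_u=k\}$. For $u\in C_i$ and
$v\ne u$, define
\[
\ell_{uv}\triangleq\log\frac{Q_{jx_v}(A_{uv})}{Q_{ix_v}(A_{uv})},\qquad
L_u\triangleq\sum_{v\ne u}\ell_{uv},
\]
and let $Z_i\triangleq\sum_{u\in C_i}e^{L_u}$. Here $e^{L_u}$ is the
likelihood ratio for moving $u$ to community $j$. Define $\ell_{uv}$ and $L_u$
for $u\in C_j$, and $Z_j$, by exchanging $i$ and $j$.

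\begin{Lemma}\label{lem:overlap}
The number $q\triangleq\E\min\{1,e^{L_u}\}$, which is the same for all
$u\in C_i$, satisfies $nq\to\infty$.
\end{Lemma}
\begin{proof}
Write $L=L_u$ and $M(t)=\E e^{tL}$. By independence, $-\log M(t)$ is the left
side of~\eqref{eq:parabola} with $p_i$ lowered by one. The missing term is
$o(1)$ by~\eqref{eq:local}, so uniformly on $[0,1]$,
\[
M(t)=e^{-4t(1-t)H_{ij}+o(1)}.
\]
Let $\E_*$ be expectation after tilting by $e^{L/2}/M(\frac12)$, and let
$\eta=1/(2\sqrt{\log n})$. By Jensen's inequality, for large $n$,
\begin{align*}
e^{\eta\E_*|L|}&\le\E_*(e^{\eta L}+e^{-\eta L})
=\frac{M(\frac12+\eta)+M(\frac12-\eta)}{M(\frac12)}\\
&=2e^{4\eta^2H_{ij}+o(1)}\le e^2.
\end{align*}
Thus $\E_*|L|\le4\sqrt{\log n}$. Since $\min\{1,e^L\}=e^{L/2}e^{-|L|/2}$, a
second use of Jensen's inequality gives
\[
q=M(\tfrac12)\,\E_*e^{-|L|/2}\ge e^{-H_{ij}-2\sqrt{\log n}-o(1)}.
\]
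Therefore $nq\ge e^{\sqrt{\log n}-o(1)}$.
\end{proof}

The variables $L_u$ are dependent, but each edge enters at most two of them.
This is all that the next lemma requires.

\begin{Lemma}[Finner~\cite{Finner}]\label{lem:finner}
Let $f_1,\dots,f_N$ be bounded nonnegative functions of finitely many
independent variables. If each variable is an argument of at most two of the
functions, then $\E\prod_uf_u\le\prod_u(\E f_u^2)^{1/2}$.
\end{Lemma}
\begin{proof}
Integrate the product over one variable, holding the others fixed. By
Cauchy--Schwarz, the result is at most the product in which each factor
containing this variable is replaced by its root mean square over the
variable. The replacement removes the variable and preserves every
$\E f_u^2$. Repeat until no variable remains.
\end{proof}

Apply Lemma~\ref{lem:finner} to $f_u=\exp(-e^{L_u}/2)$, $u\in C_i$. Since
$e^{-z}\le1-\frac12\min\{1,z\}$ for $z\ge0$, Lemma~\ref{lem:overlap} yields
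\[
\E e^{-Z_i/2}\le(1-q/2)^{p_i/2}\le e^{-\rho nq/4}\to0.
\]
Hence $Z_i\to\infty$ in probability, and likewise $Z_j\to\infty$.

For $u\in C_i$ and $v\in C_j$, let $x^{uv}\in\X$ be obtained from $x$ by
exchanging the labels of $u$ and $v$. These labelings are distinct. The
exchange does not alter the distribution of the edge $uv$, so
\[
P_{x^{uv}}(A)/P_x(A)=e^{L_u+L_v-\ell_{uv}-\ell_{vu}}.
\]
By~\eqref{eq:moment}, Markov's inequality and a union bound, all the
$\ell_{uv}$ and $\ell_{vu}$ are at most $1$, except with probability
$O(n^2((\log n)/n)^3)=o(1)$. When they are, summing over $u$ and $v$ shows
that the posterior probability of $x$ satisfies
\[
\Pi(x|A)=\frac{P_x(A)}{\sum_{y\in\X}P_y(A)}\le\frac{e^2}{Z_iZ_j}.
\]
So $\Pi(x|A)\to0$ in probability.

Now let $x$ be uniform on $\X$, and fix $\epsilon>0$. Given $A$, at most $K!$
labelings are equivalent to $\hat x(A)$. Those whose posterior probability is
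at most $\epsilon$ have total posterior probability at most $K!\,\epsilon$.
Consequently,
\[
\Prob(\hat x\sim x)\le K!\,\epsilon+\Prob\big(\Pi(x|A)>\epsilon\big)
=K!\,\epsilon+o(1).
\]
Since $\epsilon$ is arbitrary, the theorem follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:EN}}

The exponential case follows from~\eqref{eq:exp} and the two theorems. In the
Gaussian case, put $r=\bar\sigma_{ik}^2/\bar\sigma_{jk}^2$. Concavity of the
logarithm gives
\[
0\le2\beta_k(t)=\log(1+t(r-1))-t\log r\le r-1-\log r.
\]
By~\eqref{eq:gauss} we always have $D_{ij}\ge D'_{ij}$, so
Theorem~\ref{thm:suff} proves the first assertion. Under~\eqref{eq:var}, the
right side above is $O((r-1)^2)=o((\log n)/n)$. Then
$D_{ij}=D'_{ij}+o(\log n)$, and Theorem~\ref{thm:nec} proves the second
assertion. Finally, $D'_{ij}=0$ forces $\beta_k(1/2)=0$, that is $r=1$, for
every $k$, so~\eqref{eq:var} holds in that case.\hfill$\square$

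\section{Incomplete Weighted Graphs}

From~\eqref{eq:gamma} onward, the proof of Theorem~\ref{thm:suff} uses no
property of the distributions. The condition $H-\log n\to+\infty$ is therefore
sufficient for \emph{arbitrary} edge distributions.

As in~\cite{EN}, suppose that $p_k/n\to\rho_k$ and that an edge between
communities $i$ and $j$ is retained independently with probability
$\theta_{ij}=c_{ij}(\log n)/n$, where $c_{ij}$ is constant. Regard absence as
one more value of the edge, and put $B_{ijk}=\int\sqrt{Q_{ik}Q_{jk}}$. The
squared Hellinger distance between the observed edges of types $ik$ and $jk$
is
\[
1-\sqrt{(1-\theta_{ik})(1-\theta_{jk})}
-\sqrt{\theta_{ik}\theta_{jk}}\,B_{ijk}.
\]
Expanding to first order shows that exact recovery is possible whenever
\begin{equation}\label{eq:sparse}
\min_{i\ne j}\sum_k\rho_k\Big(\frac{c_{ik}+c_{jk}}2
-\sqrt{c_{ik}c_{jk}}\,B_{ijk}\Big)>1.
\end{equation}
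We claim only sufficiency here. For sparse graphs the best Chernoff parameter
need not approach $1/2$, and the sharp threshold is treated in~\cite{DFF}.

Condition~\eqref{eq:sparse} already shows that the criterion
in~\cite[Cor.~1]{EN}, which comes from a Gaussian approximation of the edge
sums, is not necessary. Take two equal communities, all weights $\N(0,1)$,
$c_{11}=c_{22}=9$ and $c_{12}=1$. The semi-metric of that corollary is
bounded, because the means vanish and the variance ratios are constant. Yet
the left side of~\eqref{eq:sparse} equals $2$.

\end{document}
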